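# Eliciting Risk Aversion beyond Spectral Risk Measures: Sharp Limits of Interactive Questioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Coache and Jaimungal showed that a robo-advisor can learn a client's cost function and spectral risk measure from $N$ adaptive binary choices at rate $N^{-1/2}$, up to a logarithm. We determine how far this extends to law-invariant coherent risk measures, which are suprema of spectral ones. Suppose the risk measure is a maximum of at most $K\ge2$ spectral risk measures with bounded spectra, and the cost function is unknown and Lipschitz. Then the minimax error has order $\max_{1\le k<K}k^{-2}N^{-1/k}$, with constants independent of $N$ and $K$. This is $N^{-1/(K-1)}$ for fixed $K$, and $(\ln N)^{-2}$ once $K>\ln N$. For Lipschitz spectra the order is $N^{-2/(K-1)}$ for fixed $K\ge3$, so the square-root rate survives exactly up to five spectra. The lower bounds hold even if the cost is known and the client reports exact risk values. We also show that lotteries with $K+1$ outcomes are necessary and sufficient for identifiability.

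**Keywords:** robo-advising, inverse reinforcement learning, active learning, minimax lower bounds, Kusuoka representation

## 1 Introduction

A robo-advisor needs a numerical description of its client's attitude to risk. Most clients cannot supply one, but they can say which of two lotteries they prefer. The advisor therefore faces an inverse reinforcement learning (IRL) problem in which it chooses the environments, and the scarce resource is the number of questions.

Cheng, Coache and Jaimungal [4] model the client by a cost function and a spectral risk measure (SRM). They prove that binary choices on three states identify both. When the spectrum is Lipschitz, $N$ adaptive questions achieve error $N^{-1/2}$ up to a logarithmic factor [4, Theorems 4.2 and 6.3]. They present SRMs as a first step toward more general law-invariant risk measures [4, Remark 2.1].

The next step is given by Kusuoka's theorem: every law-invariant coherent risk measure is a supremum of SRMs. A maximum of $K$ SRMs describes, for instance, a client who entertains $K$ spectra and judges each lottery by the least favorable one. We find the exact price of this generality as a function of $K$. Our contributions are as follows.

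- **Identifiability.** Lotteries with $K+1$ outcomes identify a maximum of $K$ SRMs, and lotteries with $K$ outcomes do not. Already for $K=2$, no finite state space suffices (Theorem 4.1).
- **Lower bounds.** For bounded spectra and $2\le K\le\infty$, every adaptive design, randomized or not, has worst-case error at least a constant times
$$r_K(N):=\max_{1\le k<K}\ \frac1{k^2N^{1/k}},$$
where $k$ ranges over integers. For Lipschitz spectra the bound is $N^{-2/(K-1)}$ for fixed $K$ and $(\ln N)^{-2}$ for $K=\infty$ (Theorem 5.1).
- **Matching designs.** Deterministic designs attain these orders, with $K\ge3$ in the Lipschitz case. They lose no logarithmic factor and do not know the cost function (Theorem 6.1).

Thus the square-root rate extends exactly to $K\le5$ under the regularity assumed in [4], and exactly to $K\le3$ under boundedness alone. For general law-invariant coherent risk measures, no polynomial rate is possible.

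Section 2 gives the setup and Section 3 the auxiliary quantities. Sections 4, 5 and 6 treat identifiability, lower bounds and designs. Sections 7 and 8 discuss further questions and conclude. Related works are reviewed in Appendix A, and the remaining proofs are in Appendix B.

## 2 Preliminaries

**Main goal.** We seek the smallest worst-case error with which $N$ binary choices determine a client's cost function and risk measure.

**Notations.** We fix $\lambda>1$, $\lambda'>0$ and $L\ge1$. The letters $a,A$ denote positive constants that depend only on these parameters and may change between occurrences. A subscript, as in $A_K$, marks further dependence. We write $\delta_p$ for a Dirac measure, $\mathcal P(S)$ for the probability measures on $S$, and $\langle f,\nu\rangle=\int f\,d\nu$.

**Law-invariant coherent risk measures.** Let $\mathcal H$ be the set of concave, nondecreasing, $\lambda$-Lipschitz functions $h$ on $[0,1]$ with $h(0)=0$ and $h(1)=1$. Let $\mathcal H'$ consist of those with a $\lambda'$-Lipschitz derivative. The SRM [1] with spectrum $\sigma(\alpha)=h'(1-\alpha)$ acts on a $[0,1]$-valued loss $Z$ by
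$$\rho_h(Z)=\int_0^1h\big(\mathbb P(Z>z)\big)\,dz .$$
The sets $\mathcal H$ and $\mathcal H'$ correspond to Assumptions 4.5 and 6.1 of [4]. Define
$$\mathcal R_K:=\Big\{\sup_{h\in M}\rho_h:\ \emptyset\ne M\subset\mathcal H,\ |M|\le K\Big\},$$
where $K=\infty$ means no restriction on $|M|$. Define $\mathcal R'_K$ likewise from $\mathcal H'$.

By [10, 11], $\mathcal R_\infty$ is the class of law-invariant coherent risk measures on an atomless space that are dominated by the average value at risk with tail probability $1/\lambda$. All its members satisfy $|\rho(Z)-\rho(Z')|\le\|Z-Z'\|_\infty$.

**Risk aversion modeling.** The state space is the interval of monetary losses $\mathbb X=[0,1]$, as in [4, Remark 6.7]. Theorem 4.1(c) explains why it cannot be finite. A client is a pair $(C,\rho)$, where $\rho\in\mathcal R_\infty$ and the cost $C:\mathbb X\to[0,1]$ is nondecreasing and $L$-Lipschitz, with $C(0)=0$ and $C(1)=1$.

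**Interactive questioning.** A lottery is a finitely supported law on $\mathbb X$. Its *risk* is $\rho(C(X))$, where $X$ has that law. A question offers two lotteries, and the client chooses one of least risk, breaking ties arbitrarily. A *design* selects each question from the earlier answers, possibly at random, and finally returns an estimate $(\hat C,\hat\rho)$.

## 3 Auxiliary quantities

### 3.1 Distance and minimax error

We extend the metric of [4] by setting
$$\widetilde{\mathcal U}(\rho,\rho'):=\sup_{0\le Z\le1}|\rho(Z)-\rho'(Z)|,\qquad d\big((C,\rho),(C',\rho')\big):=\|C-C'\|_\infty+\widetilde{\mathcal U}(\rho,\rho').$$
For a class $\mathcal R$, the minimax error is
$$\mathcal E_N(\mathcal R):=\inf\ \sup\ \mathbb E\,d\big((\hat C,\hat\rho),(C,\rho)\big).$$
The infimum is over designs with at most $N$ questions. The supremum is over clients with $\rho\in\mathcal R$ and their tie-breaking rules.

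### 3.2 Layer measures

The *layer measure* $\nu_Z$ of a loss $Z$ is the image of Lebesgue measure on $[0,1]$ under $z\mapsto\mathbb P(Z>z)$. For $\rho=\sup_{h\in M}\rho_h$ we have
$$\rho(Z)=F(\nu_Z),\qquad F(\nu):=\sup_{h\in M}\langle h,\nu\rangle .$$
We define $F$ by this formula on all finite positive measures on $[0,1]$. It is convex and positively homogeneous, and it is weakly continuous on $\mathcal P([0,1])$. Every probability measure is a layer measure, so
$$\widetilde{\mathcal U}(\rho,\rho')=\sup_{\nu\in\mathcal P([0,1])}|F(\nu)-F'(\nu)|.$$
If $Z$ takes at most $m$ values, then $\nu_Z$ is finitely supported and has at most $m-1$ atoms in $(0,1)$.

Conversely, let $\nu$ have mass at most $1$ and support $p_1>\dots>p_m$. Its *levels* are $z_0=0$ and $z_i=\nu([p_i,1])$. Put $p_0=1$ and $p_{m+1}=0$. The loss equal to $z_i$ with probability $p_i-p_{i+1}$ has risk $F(\nu)$, because $h(0)=0$. Replacing each level by a state whose cost is within $\eta$ of it gives a lottery with risk within $\eta$ of $F(\nu)$.

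### 3.3 Test measures

A maximum of $j$ linear functionals can be compared with $F$ using only measures with $j$ atoms. The proof is in Section B.1.

**Lemma 3.1.** *Let $g_1,\dots,g_j$ be continuous on $[0,1]$ and let $\hat F=\max_i\langle g_i,\cdot\rangle$. For each finite nonempty $S\subset[0,1]$ there is a set $V(S)\subset\mathcal P(S)$ of at most $\binom{|S|+j}{j}$ measures, each with at most $j$ atoms, such that for every $\rho\in\mathcal R_\infty$,*
$$\max_{\mathcal P(S)}(F-\hat F)=\max_{V(S)}(F-\hat F).$$
*Consequently, the supremum of $F-\hat F$ over $\mathcal P([0,1])$ equals its supremum over probability measures supported on at most $j$ points.*

## 4 Identifiability

As in [4], a question *distinguishes* two clients if they have no optimal choice in common.

**Theorem 4.1.** *Let $2\le K<\infty$.*

*(a) Any two different clients with risk measures in $\mathcal R_K$ are distinguished by a question whose lotteries have at most $K+1$ outcomes.*

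*(b) There are different $\rho\in\mathcal R'_1$ and $\rho'\in\mathcal R'_K$ that agree on every loss with at most $K$ values.*

*(c) For every finite $\mathbb X_0\subset\mathbb X$ and every cost $C$, there are different $\rho,\rho'\in\mathcal R'_2$ that give the same risk to every lottery on $\mathbb X_0$.*

The proof is in Section B.4. By (b), a client with three spectra can answer every question on three states exactly as a spectral client does.

## 5 A lower bound of the minimax error

**Theorem 5.1.** *For all $N\ge1$:*

*(a) $\mathcal E_N(\mathcal R_K)\ge a\,r_K(N)$ for all $2\le K\le\infty$;*

*(b) $\mathcal E_N(\mathcal R'_K)\ge a_KN^{-2/(K-1)}$ for $2\le K<\infty$;*

*(c) $\mathcal E_N(\mathcal R'_\infty)\ge a\,(\ln 8N)^{-2}$.*

Each part hides a random modification of a reference client.

**Lemma 5.2.** *Let $\rho_*\in\mathcal R$, and let $\rho_t\in\mathcal R$ depend on a random parameter $t$. Suppose that $\widetilde{\mathcal U}(\rho_*,\rho_t)\ge\Delta$ for all $t$, and that*
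$$\mathbb P_t\big(F_t(\nu)\ne F_*(\nu)\big)\le\frac1{4N}$$
*for the layer measure $\nu$ of every admissible lottery. Then $\mathcal E_N(\mathcal R)\ge\Delta/4$.*

*Proof.* Let $C(x)=x$, and break ties in favor of the first option. Fix the random seed of the design and run it against $\rho_*$. It uses at most $2N$ lotteries, none of which depends on $t$. With probability at least $1/2$, all of them have the same risk under $\rho_t$ and $\rho_*$. The runs against the two clients then coincide, so the two errors sum to at least $\Delta$. Averaging over $t$ and the seed, the expected errors sum to at least $\Delta/2$. ∎

For (a), we add one piecewise linear function $h$ to $k$ given ones. It rises above their average only near $k$ hidden probabilities, and a lottery must locate these simultaneously to detect it. The construction is in Section B.5.

**Proposition 5.3.** *There is an absolute constant $A_0\ge1$ with the following property. For every $k\ge1$ and $\eta\in(0,1]$, there are $\rho_*\in\mathcal R_k$ and a random $\rho_t\in\mathcal R_{k+1}$ such that*
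$$\widetilde{\mathcal U}(\rho_*,\rho_t)\ge\frac{\min(1,\lambda-1)}{36}\,\eta\quad\text{for all }t,\qquad \mathbb P_t\big(F_t(\nu)\ne F_*(\nu)\big)\le(A_0k^2\eta)^k\quad\text{for all }\nu .$$

Part (a) follows from Lemma 5.2 by taking $\eta=(4N)^{-1/k}/(A_0k^2)$ and maximizing over $k<K$. Parts (b) and (c) are proved in Section B.6.

**Remark 5.4.** The proof of Lemma 5.2 is unchanged if the cost is known and the client reports the exact risk of each option. For multiple-choice questions with $m$ options, the bounds hold with $mN$ in place of $N$.

**Remark 5.5.** For fixed $K$, counting possible answers cannot prove (a). By the entropy bound recalled in Section 6, a member of $\mathcal R_K$ is described to accuracy $\varepsilon$ by $O(K\varepsilon^{-1/2})$ bits. Eliciting it takes order $\varepsilon^{-(K-1)}$ questions.

## 6 Convergence rate with design

**Theorem 6.1.** *For every $N\ge1$ there are deterministic designs with at most $N$ questions whose error, for every client and every tie-breaking rule, is at most*

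*(a) $A\,r_K(N)$ on $\mathcal R_K$, for all $2\le K\le\infty$;*

*(b) $A_KN^{-2/(K-1)}$ on $\mathcal R'_K$, for $3\le K<\infty$.*

In particular, any two clients in the class that are consistent with the observed answers are within twice this distance.

For $N\ge3$ and $K>\ln N$, the choice $k=\lfloor\ln N\rfloor$ and the inequality $x^2e^{-x}\le4e^{-2}$ for $x>0$ give
$$e^{-2}(\ln N)^{-2}\le r_K(N)\le4e^{-2}(\ln N)^{-2}.$$
Together with Theorem 5.1, this yields our main result.

**Corollary 6.2.** *Uniformly in $N\ge1$ and $2\le K\le\infty$,*
$$\mathcal E_N(\mathcal R_K)\asymp\max_{1\le k<K}k^{-2}N^{-1/k}.$$
*Moreover, $\mathcal E_N(\mathcal R'_K)\asymp N^{-2/(K-1)}$ for each fixed $3\le K<\infty$, and $\mathcal E_N(\mathcal R'_\infty)\asymp\mathcal E_N(\mathcal R_\infty)\asymp(\ln N)^{-2}$ for $N\ge3$.*

The design discovers the client's spectra one at a time. It uses three results, proved in Sections B.2, B.7 and B.8. The first deals with the unknown cost.

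**Proposition 6.3.** *Let $\rho\in\mathcal R_\infty$ and $\eta\in(0,1/2]$.*

*(a) Given $z\in[0,1]$, at most $A\ln^3(1/\eta)$ questions find a state $x$ with $|C(x)-z|\le\eta$.*

*(b) At most $A\ln^4(1/\eta)$ questions determine the risk of a given lottery to within $\eta$.*

*(c) At most $A/\eta$ questions, whose lotteries have at most two outcomes, produce maps $\hat C$ and $z\mapsto x(z)$ with $\|\hat C-C\|_\infty\le\eta$ and $\sup_{z\in[0,1]}|C(x(z))-z|\le\eta$.*

The second recovers a single spectrum that is nearly active at a given measure, even when several are tied there.

**Proposition 6.4.** *Let $\rho=\max_{h\in M}\rho_h$ with $|M|\le K<\infty$, and let $\varepsilon\in(0,1/2]$. Given a probability measure $\nu$ supported on at most $K$ points, at most $AK^5/\varepsilon$ questions produce a continuous function $g$ such that, for some $h\in M$,*
$$\|g-h\|_\infty\le2\varepsilon\qquad\text{and}\qquad\langle h,\nu\rangle\ge F(\nu)-\varepsilon .$$

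The third limits the supports on which a missing spectrum must be sought.

**Proposition 6.5.** *Let $j\ge1$ and $0<\varepsilon\le j^{-2}$. There is a family $\mathcal S_j$ of at most $(16e/(j^2\varepsilon))^j$ subsets of $[0,1]$, each of size at most $3j$, with the following property. For every probability measure $\nu$ supported on at most $j$ points, there are $S\in\mathcal S_j$ and $\nu'\in\mathcal P(S)$ with $|\langle h,\nu-\nu'\rangle|\le\lambda\varepsilon$ for all $h\in\mathcal H$.*

*Proof of Theorem 6.1.* Fix $\varepsilon\le1/4$. We start with Proposition 6.3(c) at accuracy $\varepsilon/2$, which supplies $\hat C$. After that, for any finitely supported probability measure $\nu$ and any real $v$, one question establishes one of the statements
$$F(\nu)\le v+\varepsilon,\qquad F(\nu)\ge v-\varepsilon. \tag{6.1}$$
Indeed, we compare the lottery of Section 3.2 with the sure state $x(v)$. No question is needed if $v\notin[0,1]$.

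**Step 1: a design for $K^2\varepsilon\le1$.** We maintain functions $g_1,\dots,g_j$ such that $\|g_i-h_i\|_\infty\le2\varepsilon$ for distinct $h_1,\dots,h_j\in M$. The first comes from Proposition 6.4 at $\nu=\delta_0$. Put
$$\hat F_j=\max_{i\le j}\langle g_i,\cdot\rangle,\qquad F_j=\max_{i\le j}\langle h_i,\cdot\rangle .$$
On probability measures, $F_j\le F$ and $|\hat F_j-F_j|\le2\varepsilon$.

If $j=K$, then $F_j=F$ and we return $\hat F_j$. Otherwise, form the sets $V(S)$ of Lemma 3.1 for $g_1,\dots,g_j$. Apply (6.1) with $v=\hat F_j(\nu)+5\varepsilon$ to every $\nu\in\bigcup_{S\in\mathcal S_j}V(S)$. Since $\binom{4j}{j}\le16^j$, this takes at most $(700/(j^2\varepsilon))^j$ questions. There are two cases.

- Some test gives $F(\nu)\ge\hat F_j(\nu)+4\varepsilon$. Proposition 6.4 at $\nu$ then approximates some $h\in M$ with $\langle h,\nu\rangle\ge F_j(\nu)+\varepsilon$. This $h$ is new, and we continue with $j+1$ functions.
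- Every test gives $F(\nu)\le\hat F_j(\nu)+6\varepsilon$. By Lemma 3.1, $F\le F_j+8\varepsilon$ on $\mathcal P(S)$ for each $S\in\mathcal S_j$. By Proposition 6.5, $F\le F_j+(8+2\lambda)\varepsilon$ on probability measures supported on at most $j$ points. Lemma 3.1, now applied to $h_1,\dots,h_j$, extends this to $\mathcal P([0,1])$. We return $\hat F_j$.

The error is at most $A\varepsilon$. For some constant $A_1\ge1$, the number of questions is at most
$$\frac{A_1K^6}{\varepsilon}+\sum_{j=1}^{K-1}\Big(\frac{700}{j^2\varepsilon}\Big)^j. \tag{6.2}$$

**Step 2: a design for $\mathcal R_\infty$.** Bronshtein's theorem [2] states that the concave $1$-Lipschitz functions from $[0,1]$ to $[0,1]$ are covered by $\exp(A\varepsilon^{-1/2})$ sup-norm balls of radius $\varepsilon$. For $\nu\in\mathcal P([0,1])$, the function $T_\nu(s)=\int\min(p,s)\,\nu(dp)$ is of this kind. Finitely supported measures are dense, so there is a set $\mathcal N$ of at most $\exp(A\varepsilon^{-1/2})$ of them such that every $\nu$ has some $\nu'\in\mathcal N$ with $\|T_\nu-T_{\nu'}\|_\infty\le\varepsilon$.

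Each $h\in\mathcal H$ equals $\int\min(\cdot,s)\,m(ds)$ for a positive measure $m$ of mass $h'(0+)\le\lambda$. Hence $|F(\nu)-F(\nu')|\le\lambda\varepsilon$. Bisection with (6.1) finds $F$ on $\mathcal N$ to within $2\varepsilon$. This gives error $A\varepsilon$ with at most $\exp(A_2\varepsilon^{-1/2})$ questions, for some constant $A_2$.

**Step 3: the choice of $\varepsilon$.** Let $\kappa=\max(2100,\,512A_1,\,e^{2A_2})$ and $\varepsilon=\kappa\,r_K(N)$. If $\varepsilon>1/4$, then (a) is trivial because $d\le2$. Otherwise we use that, by the definition of $r_K$,
$$N\ge\Big(\frac{\kappa}{k^2\varepsilon}\Big)^k,\qquad 1\le k<K. \tag{6.3}$$

Suppose $K^2\varepsilon\le1$. The sum in (6.2) is then at most $N\sum_{j\ge1}3^{-j}=N/2$. With $k=K-1$, we have $\kappa^k\ge2A_1 2^{8k}\ge2A_1K^8$. So (6.3) gives $N\ge\kappa^k/(k^2\varepsilon)\ge2A_1K^6/\varepsilon$, and Step 1 uses at most $N$ questions.

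Suppose $K^2\varepsilon>1$. Then $k=\lfloor\varepsilon^{-1/2}\rfloor<K$, and (6.3) gives $N\ge\kappa^k\ge\exp(A_2\varepsilon^{-1/2})$. So Step 2 uses at most $N$ questions. This proves (a).

**Step 4: Lipschitz spectra.** Run Step 1 with $\mathcal S_j$ replaced by the single grid $S=\{0,1/m,\dots,1\}$, where $m=\lceil\varepsilon^{-1/2}\rceil$. Splitting each atom between its neighboring grid points, with the mean preserved, changes $\langle h,\nu\rangle$ by at most $\lambda'\varepsilon$ for $h\in\mathcal H'$. The error is therefore still at most $A\varepsilon$. The number of questions is at most
$$\frac{A_1K^6}{\varepsilon}+\sum_{j=1}^{K-1}\binom{m+1+j}{j}\le A_K\,\varepsilon^{-(K-1)/2}$$
for $K\ge3$. This proves (b). ∎

## 7 Discussion on potential future works

### 7.1 Lotteries with few outcomes

Proposition 6.4 uses lotteries whose number of outcomes grows with the accuracy. For Lipschitz spectra this is unavoidable, although $K+1$ outcomes suffice for identifiability. The proof of the following bound is in Section B.6.

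**Proposition 7.1.** *Let $K<\infty$. A design with $N$ questions whose lotteries have at most $m$ outcomes has worst-case expected error at least $aK^{-1}m^{-2}N^{-2/K}$ on $\mathcal R'_K$.*

We do not know whether the optimal rate on the larger class $\mathcal R_K$ can be attained with $K+1$ outcomes.

### 7.2 Stochastic choices

The lower bounds remain valid when answers are random with a law that depends only on the two risks, since exact risk reports can simulate such answers. Our designs rely on exact comparisons, and the optimal rates under noise remain open.

## 8 Concluding Remarks

The number of spectra in a Kusuoka representation governs both identifiability and the speed of elicitation. A polynomial rate persists for every fixed number of spectra, with an exponent that we have determined. With $N$ questions, about $\ln N$ bounded spectra are already as hard to elicit as arbitrarily many. Short questionnaires with uniform guarantees therefore need structure beyond coherence and law invariance.

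## Appendix A. Related works

The closest work is [4], from which we take the questioning protocol, the metric and the regularity classes. It concerns a single SRM. Liu, Liu and Wei [12] extend it to distortion riskmetrics and noisy answers, and prove exponential convergence over a finite set of candidates. Zhang, Delage and Xu [18] adaptively elicit the value and distortion functions of a prospect-theoretic shortfall risk measure. In neither of these is the client's own criterion a maximum over spectra.

General coherent risk measures appear in the IRL literature in [13, 17], where a risk envelope on a fixed finite sample space is inferred from demonstrations and consistency is proved. Active querying is shown to accelerate this empirically in [3]. Delage and Li [5] optimize against all risk measures that are consistent with given comparisons. Finite Kusuoka representations are studied in [14], and minimal ones in [15]. To our knowledge, no minimax rate was known for eliciting a maximum of two or more SRMs.

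Several of our tools are borrowed. The midpoint identity in Section B.2 is the preference average of Ghirardato, Maccheroni, Marinacci and Siniscalchi [7]. Testing the vertices of a current approximation is a classical strategy in polytope probing [6]. Reducing a problem with few convex regions to low-dimensional faces of the simplex, as in Lemma 3.1, is used by Goldberg and Marmolejo-Cossío [8] for a different oracle. That $O(\varepsilon^{-1/2})$ evaluations approximate a concave function is also classical [16]; Lemma B.2 is the inexact version we need.

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

The polyhedron $Q=\{(\nu,y):\nu\in\mathcal P(S),\ y\ge\hat F(\nu)\}$ has dimension $|S|$. Within its affine hull it is defined by the $|S|+j$ inequalities $\nu(\{p\})\ge0$ and $y\ge\langle g_i,\nu\rangle$. A vertex is determined by $|S|$ tight inequalities. So there are at most $\binom{|S|+j}{j}$ vertices, and each has at most $j$ atoms. Let $V(S)$ consist of their first components.

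The set $Q$ is the convex hull of its vertices plus the upward ray. The convex function $F(\nu)-y$ decreases along that ray, so its maximum over $Q$ is attained at a vertex. This proves the first claim. The second follows because finitely supported measures are weakly dense and $F-\hat F$ is weakly continuous. ∎

### B.2 Proof of Proposition 6.3

We use bisection in the following form.

**Lemma B.1.** *Let $f$ be $\Lambda$-Lipschitz on $[x,y]\subset[0,1]$, with $f(x)\le v\le f(y)$, and let $0<\eta\le\Lambda$. Suppose a test at any point $m$ establishes one of $f(m)\le v+\eta$ and $f(m)\ge v-\eta$. Then $\lceil\log_2(\Lambda/\eta)\rceil$ tests find $m\in[x,y]$ with $|f(m)-v|\le2\eta$.*

*Proof.* Halve the interval repeatedly, keeping $f\le v+\eta$ at the left end and $f\ge v-\eta$ at the right end. Return the left end. ∎

Let $\bar h=\sup_{h\in M}h$. It is $\lambda$-Lipschitz and satisfies $p\le\bar h(p)\le\min(\lambda p,1)$. Write $[x,y;p]$ for the lottery giving $y$ with probability $p$ and $x$ otherwise. If $C(x)\le C(y)$, its risk is $(1-\bar h(p))C(x)+\bar h(p)C(y)$.

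**(a)** Put $p_0=1/(2\lambda)$ and $\theta=\bar h(p_0)$. Then $\theta\in[1/(2\lambda),1/2]$, so $2\theta(1-\theta)\ge1/(2\lambda)$.

Let $x\le m\le y$ and $\eta'\in(0,1/2]$. By Lemma B.1, $A\ln(1/\eta')$ comparisons with sure states find $e_1\in[x,m]$ and $e_2\in[m,y]$ whose costs are within $\eta'/(2\lambda)$ of the risks of $[x,m;p_0]$ and $[m,y;p_0]$, respectively. The risk of $[e_1,e_2;p_0]$ minus that of $[x,y;p_0]$ is then within $\eta'/(2\lambda)$ of
$$2\theta(1-\theta)\Big(C(m)-\frac{C(x)+C(y)}2\Big).$$
Comparing these two lotteries is thus a test with tolerance $\eta'$ for $f=C$ and $v=(C(x)+C(y))/2$. By Lemma B.1, $A\ln^2(1/\eta')$ questions find a state in $[x,y]$ whose cost is within $2\eta'$ of $v$.

Start from the states $0$ and $1$, and follow the binary expansion of $z$ for $n=\lceil\log_2(2/\eta)\rceil$ steps, with $\eta'=\eta/(4n)$. After $i$ steps we hold states $x\le y$ whose costs are within $2i\eta'$ of the ends of a dyadic interval of length $2^{-i}$ containing $z$. At $i=n$ this gives $|C(x)-z|\le\eta$, after at most $A\ln^3(1/\eta)$ questions.

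**(b)** Apply Lemma B.1 with $f(z)=z$ and $v$ the unknown risk. To test at $z$, compare the lottery with a state whose cost is within $\eta/2$ of $z$, found by (a).

**(c)** Let $r\ge2$ be an integer and $n=r^2$. By (a), find $y_0,\dots,y_r$ with $|C(y_i)-i/r|\le1/(2n)$. Comparing $[0,1;p]$ with $y_j$ and using Lemma B.1, find $q_j$ with $|\bar h(q_j)-j/r|\le1/n$. This takes at most $Ar\ln^3n\le An$ questions. For $0\le i,j<r$, the lottery $X_{ir+j}=[y_i,y_{i+1};q_j]$ has risk within $2/n$ of $(ir+j)/n$.

Now follow a lattice path from $(u,w)=(0,0)$ to $(n,n)$. While $u,w<n$, compare the sure state $u/n$ with $X_w$. Increase $u$ by one if the sure state is chosen, and increase $w$ by one otherwise. Once one coordinate equals $n$, increase the other without asking.

Along this path, $D=C(u/n)-w/n$ satisfies $|D|\le(L+2)/n$. Indeed, $u$ increases only when $D\le2/n$, and this raises $D$ by an amount in $[0,L/n]$. Likewise, $w$ increases only when $D\ge-2/n$, and this lowers $D$ by $1/n$.

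The path uses at most $2n$ questions and visits every value of $u$ and of $w$. Rounding to the grid therefore gives both $\hat C$ and $x(\cdot)$ with error at most $(2L+2)/n$. Take $r=\lceil((2L+2)/\eta)^{1/2}\rceil$. ∎

### B.3 Smooth perturbations

Several examples share the following notation. Let $\beta_0=\min(1,\lambda-1,\lambda')/4$ and $h_*(p)=p+\beta_0p(1-p)$. Suppose $\phi$ is smooth and vanishes at $0$ and $1$, and $\beta\|\phi''\|_\infty\le2\beta_0$. Then $h=h_*+\beta\phi$ satisfies $-4\beta_0\le h''\le0$ and $|h'-1|\le4\beta_0$. Hence $h\in\mathcal H'$.

For a finite family $\Phi$ of such functions, let $\rho[\Phi]\in\mathcal R'_{|\Phi|}$ be the risk measure with
$$F(\nu)=\langle h_*,\nu\rangle+\beta\max_{\phi\in\Phi}\langle\phi,\nu\rangle .$$
Within each example, a single sufficiently small $\beta>0$ is used.

Fix a smooth $v:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Given $k$, put $v_j(p)=v(kp-j+1)$ for $j=1,\dots,k$. These bumps have disjoint supports and satisfy $\|v_j''\|_\infty\le Ak^2$. Moreover, $v_j=1$ on the interval of length $1/(3k)$ centered at $c_j=(j-\frac12)/k$.

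### B.4 Proof of Theorem 4.1

**(a)** Suppose no such question distinguishes $(C,\rho)$ from $(C',\rho')$. The two clients can then give identical answers to the design of Proposition 6.3(c), for every $\eta$. Hence $C=C'$.

So $\rho\ne\rho'$, say $F(\nu)>F'(\nu)$ for some $\nu\in\mathcal P([0,1])$. By Lemma 3.1 with $\hat F=F'$, we may take $\nu$ supported on at most $K$ points. Since $C$ is onto $[0,1]$, Section 3.2 gives a lottery with at most $K+1$ outcomes whose risks are $F(\nu)$ and $F'(\nu)$. Offering it against a sure state with cost strictly between them distinguishes the clients, a contradiction.

**(b)** Take $k=K$, $\rho=\rho[\{0\}]$ and $\rho'=\rho[\{-v_1,\dots,-v_K\}]$. Then
$$F(\nu)-F'(\nu)=\beta\min_j\langle v_j,\nu\rangle .$$
This vanishes when $\nu$ is finitely supported with fewer than $K$ atoms in $(0,1)$. It is positive at $\frac1K\sum_j\delta_{c_j}$.

**(c)** Let $\gamma$ be the smallest distance between distinct points of $C(\mathbb X_0)\cup\{0,1\}$. For a lottery on $\mathbb X_0$, every atom of the layer measure $\nu$ of $C(X)$ has mass at least $\gamma$.

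Take $k=2$, and let $\tilde v\ge0$ be a nonzero smooth function supported in $\{v_2=1\}$. Put $\psi=\gamma v_1-v_2$, $\rho=\rho[\{0,\psi\}]$ and $\rho'=\rho[\{0,\psi-\tilde v\}]$.

If $\langle\tilde v,\nu\rangle=0$, the two risks agree. Otherwise $\langle v_2,\nu\rangle\ge\gamma$, so $\langle\psi,\nu\rangle\le0$ and both risks equal $\langle h_*,\nu\rangle$. On the other hand, $F\ne F'$ at $\delta_{c_1}+\frac\gamma2\delta_p$ whenever $\tilde v(p)>0$. ∎

### B.5 Proof of Proposition 5.3

In this proof the constants $A$ are absolute.

**Step 1: the construction.** Let $\ell=1/(k+1)$, $\tau=1/40$, and $q_i=i\ell$ for $0\le i\le k+1$. Let $t=(t_1,\dots,t_k)$ be uniform on the cube $\{|t_i-q_i|\le\tau\ell\text{ for all }i\}$, and put $t_0=0$ and $t_{k+1}=1$.

With $\Gamma(q,p)=\min(q,p)-qp$ and $J_i=[q_i-2\tau\ell,\,q_i+2\tau\ell]$, define
$$u_i(p)=\frac1{4\tau\ell}\int_{J_i}\Gamma(q,p)\,dq\quad(1\le i\le k),\qquad u_0=u_{k+1}=0 .$$
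For $1\le i\le k$, the function $u_i$ is concave and $1$-Lipschitz, vanishes at $0$ and $1$, and satisfies $-u_i''=1/(4\tau\ell)$ inside $J_i$. The difference $\Gamma(q_i,\cdot)-u_i$ is $1$-Lipschitz, takes values in $[0,\tau\ell/2]$, and vanishes outside $J_i$.

Let $b_i=q_i(1-q_i)/2$ and
$$b=\sum_{i=1}^kb_i=\frac{k(k+2)}{12(k+1)}\in\Big[\frac k{12},\frac1{12\ell}\Big].$$
Define
$$\chi=\frac1b\sum_{i=1}^ku_i,\qquad\phi_i=u_i+(1-b_i)\chi,\qquad\psi_t=(1+\eta)\chi_t,$$
where $\chi_t$ is the piecewise linear interpolant of $\chi$ at $t_0,\dots,t_{k+1}$. Note that $\frac1k\sum_{i=1}^k\phi_i=\chi$.

The functions $\phi_i$ and $\psi_t$ are concave and $24$-Lipschitz, and they vanish at $0$ and $1$. With $\beta=\min(1,\lambda-1)/24$, the functions $p+\beta\phi_i(p)$ and $p+\beta\psi_t(p)$ therefore belong to $\mathcal H$. Let $\rho_*$ be generated by the first $k$ of them, and $\rho_t$ by all $k+1$. Then
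$$F_t(\nu)-F_*(\nu)=\beta\Big(\langle\psi_t,\nu\rangle-\max_i\langle\phi_i,\nu\rangle\Big)_+ .$$
We say that $\nu$ *exposes* $t$ if this quantity is positive.

**Step 2: a linear system.** Define $B(p),\Lambda(p)\in\mathbb R^k$ by
$$B_i=\frac{2u_i-u_{i-1}-u_{i+1}}\ell,\qquad\Lambda_i(p)=\Big(1-\frac{|p-q_i|}\ell\Big)_+ .$$
Replacing each $u_i$ by $\Gamma(q_i,\cdot)$ turns $B$ into $\Lambda$. The windows $J_i$ are disjoint, so Step 1 gives
$$\|B(p)-\Lambda(p)\|_1\le2\tau,\qquad\|B(p)-B(p')\|_1\le\frac6\ell|p-p'|,\qquad B(0)=B(1)=0. \tag{B.1}$$

The matrix $\mathsf B_t=(B_i(t_j))_{1\le i,j\le k}$ is tridiagonal. Since $\Lambda(t_j)$ is within $2\tau$ of the $j$-th unit vector in $\|\cdot\|_1$, the absolute column sums of $\mathsf B_t-I$ are at most $4\tau$. Its absolute row sums are therefore at most $12\tau\le1/3$. By the Neumann series, $\mathsf B_t$ is invertible, and $w^t:=\ell\,\mathsf B_t^{-1}\mathbf 1$ satisfies
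$$\frac\ell2\le w_j^t\le\frac{3\ell}2\quad\text{for all }j,\qquad\|\mathsf B_t^{-1}\|_{1\to1}\le2. \tag{B.2}$$

For any measure $\nu$, put $y_i=\langle u_i,\nu\rangle-b_i$, so that $y_0=y_{k+1}=0$. Since $2b_i-b_{i-1}-b_{i+1}=\ell^2$,
$$\langle B_i,\nu\rangle-\ell=\frac{2y_i-y_{i-1}-y_{i+1}}\ell,\qquad1\le i\le k. \tag{B.3}$$

**Step 3: separation.** For $\nu_t=\sum_{j=1}^kw_j^t\delta_{t_j}$, the left side of (B.3) vanishes, which forces $y=0$. Hence $\langle\chi,\nu_t\rangle=1$ and $\langle\phi_i,\nu_t\rangle=1$ for all $i$, whereas $\langle\psi_t,\nu_t\rangle=1+\eta$. The mass of $\nu_t$ is at most $3/2$. So $\widetilde{\mathcal U}(\rho_*,\rho_t)\ge\frac23\beta\eta$, which is the first claim.

**Step 4: the interpolation error.** Partition $[0,1]$ into sets $W_0,\dots,W_{k+1}$ according to the nearest $q_j$. Put $D_t(p)=|p-t_j|$ for $p\in W_j$. We claim that
$$D_t\le\frac A\ell\,(\chi-\chi_t). \tag{B.4}$$

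On $[t_j,t_{j+1}]$, which has length at most $2\ell$, the function $\chi-\chi_t$ is concave and vanishes at both ends. This interval contains a subinterval of length $\tau\ell$ lying in a window, where $-\chi''=1/(4\tau\ell b)\ge3/\tau$. At the midpoint of that subinterval, $\chi-\chi_t\ge3\tau\ell^2/8$. Concavity then gives
$$\chi(p)-\chi_t(p)\ge\frac{3\tau\ell}{16}\min_{0\le i\le k+1}|p-t_i| .$$
For $p\in W_j$ and $i\ne j$, we have $|p-t_j|\le(\frac12+\tau)\ell$ and $|p-t_i|\ge(\frac12-\tau)\ell$. So $D_t(p)\le2\min_i|p-t_i|$, and (B.4) follows.

**Step 5: one measure exposes few parameters.** Suppose $\nu$ exposes $t$. Then $\langle\chi,\nu\rangle>0$, and we rescale $\nu$ so that $\langle\chi,\nu\rangle=1$. Since $\chi$ is the average of the $\phi_i$,
$$1\le\max_i\langle\phi_i,\nu\rangle<(1+\eta)\big(1-\langle\chi-\chi_t,\nu\rangle\big).$$
This has two consequences. First, $\langle\chi-\chi_t,\nu\rangle\le\eta$, so by (B.4),
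$$\langle D_t,\nu\rangle\le A\eta/\ell. \tag{B.5}$$
Second, the numbers $y_i=\langle\phi_i,\nu\rangle-1$, for $1\le i\le k$, are at most $\eta$ and sum to zero. Hence $\|y\|_1\le2k\eta$, and (B.3) gives $\|\int B\,d\nu-\ell\mathbf 1\|_1\le8\eta/\ell^2$.

Let $w=(\nu(W_j))_{j=1}^k$. By (B.1) and (B.5),
$$\Big\|\int B\,d\nu-\mathsf B_tw\Big\|_1\le\frac6\ell\langle D_t,\nu\rangle\le\frac{A\eta}{\ell^2}.$$
With (B.2), the last two estimates give $\|w-w^t\|_1\le A\eta/\ell^2$.

Suppose $\nu$ also exposes $t'$. Then (B.5) holds for $t'$ too. Since $|t_j-t'_j|\le D_t+D_{t'}$ on $W_j$,
$$\frac\ell2\|t-t'\|_1\le\sum_jw_j^t|t_j-t_j'|\le\langle D_t+D_{t'},\nu\rangle+2\tau\ell\,\|w-w^t\|_1\le\frac{A\eta}\ell .$$
So all parameters exposed by $\nu$ lie in one $\|\cdot\|_1$-ball of radius $R=A\eta/\ell^2$. Their probability is at most
$$\frac{(2R)^k}{k!\,(2\tau\ell)^k}\le\Big(\frac{eA\eta}{\tau k\ell^3}\Big)^k\le(A_0k^2\eta)^k,$$
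because $1/\ell\le2k$. ∎

### B.6 Proofs of Theorem 5.1(b), (c) and Proposition 7.1

We use the notation of Section B.3 and verify the hypotheses of Lemma 5.2.

**Theorem 5.1(b).** Let $k=K-1$ and $0<\eta\le1/(2k)$. Let the $t_j$ be independent and uniform on $[c_j-\frac1{6k},c_j+\frac1{6k}]$. Put
$$\Phi=\{kv_1,\dots,kv_k\},\qquad\psi_t(p)=\sum_{j=1}^kv_j(p)\big(1+\eta-(p-t_j)^2\big).$$
Take $\rho_*=\rho[\Phi]$ and $\rho_t=\rho[\Phi\cup\{\psi_t\}]$, with $\beta=a_K$. The measure $\frac1k\sum_j\delta_{t_j}$ shows that $\widetilde{\mathcal U}(\rho_*,\rho_t)\ge\beta\eta$.

Suppose $F_t(\nu)\ne F_*(\nu)$. The numbers $w_j=\langle v_j,\nu\rangle$ are then not all zero, and we rescale $\nu$ so that they sum to $1$. We have
$$1\le k\max_jw_j<1+\eta-\sum_j\int v_j(p)(p-t_j)^2\,\nu(dp).$$
Each $w_j$ is at most $(1+\eta)/k$, so each is at least $1/k-\eta\ge1/(2k)$. By Jensen's inequality, $t_j$ is within $\sqrt{2k\eta}$ of the barycenter of $v_j\,d\nu$, which does not depend on $t$. This event has probability at most $(A_K\eta)^{k/2}$. Choose $\eta=a_KN^{-2/k}$ with a sufficiently small constant. ∎

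**Theorem 5.1(c).** Let $m=\lceil16\ln8N\rceil$, $k=8m$ and $\beta=a/k^2$. Let $t$ be uniform on $\{t\in\{\pm1\}^k:\sum_jt_j\ge0\}$. Put
$$\Phi=\Big\{2\sum_{j\in I}v_j:\ I\subset\{1,\dots,k\},\ |I|=m\Big\},\qquad\psi_t=\sum_jt_jv_j ,$$
and define $\rho_*$ and $\rho_t$ as before.

The set $\{c_j:t_j=1\}$ has at least $4m$ points. Under the uniform law on it, $\psi_t$ has integral $1$ and every $\phi\in\Phi$ has integral at most $1/2$. So $\widetilde{\mathcal U}(\rho_*,\rho_t)\ge\beta/2$.

Fix $\nu$, and let $H$ be the sum of the $m$ largest numbers $w_j=\langle v_j,\nu\rangle$. If $F_t(\nu)\ne F_*(\nu)$, then $H>0$ and $\sum_jt_jw_j>2H$. So the sum of $t_jw_j$ over the remaining indices exceeds $H$, while each remaining $w_j$ is at most $H/m$.

For independent fair signs, Hoeffding's inequality [9] states that $\mathbb P(\sum t_jw_j>H)\le\exp(-H^2/(2\sum w_j^2))$. Over the remaining indices, this is at most $e^{-m^2/(2k)}=e^{-m/16}$. Conditioning on $\sum_jt_j\ge0$ at most doubles it, which gives $1/(4N)$. ∎

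**Proposition 7.1.** Let $k=\lceil m(4N)^{1/K}\rceil$ and $\beta=a/k^2$, and let $t$ be uniform on $\{1,\dots,k\}^K$. Take $\rho_*=\rho[\{0\}]$ and $\rho_t=\rho[\{-v_{t_1},\dots,-v_{t_K}\}]$. The measure $\frac1K\sum_i\delta_{c_{t_i}}$ shows that $\widetilde{\mathcal U}(\rho_*,\rho_t)\ge\beta/K$.

The layer measure of a lottery with at most $m$ outcomes charges at most $m$ bumps. The two risks differ only if it charges every $v_{t_i}$, which has probability at most $(m/k)^K\le1/(4N)$. ∎

### B.7 Proof of Proposition 6.4

We first learn one concave function from inexact values.

**Lemma B.2.** *For $\varepsilon\in(0,1/2]$ there are an integer $n\le A\varepsilon^{-1/2}$ and a deterministic procedure that successively requests points $p_1=0,p_2,\dots,p_n$, receives numbers $y_1,\dots,y_n$, and returns a continuous function $g$. Every $h\in\mathcal H$ with $\max_i|y_i-h(p_i)|\le\varepsilon$ satisfies $\|g-h\|_\infty\le2\varepsilon$.*

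*Proof.* Let $r=\lceil\varepsilon^{-1/2}\rceil$, so that $1\le r^2\varepsilon\le4$. Request $0,1/r,\dots,1$. If no $h\in\mathcal H$ fits the replies to within $\varepsilon$, return $g=0$.

Otherwise, let $s_1,\dots,s_r$ be the chord slopes computed from the replies, and put $s_0=\lambda$ and $s_{r+1}=0$. For any fitting $h$, the computed slopes are within $2r\varepsilon$ of its chord slopes. By concavity, the oscillation of $h'$ inside the $i$-th cell is at most
$$d_i=s_{i-1}-s_{i+1}+4r\varepsilon .$$
In particular $d_i\ge0$, and telescoping gives $\sum_id_i\le2\lambda+32$.

Cut the $i$-th cell into $\max(1,\lceil d_i/(r\varepsilon)\rceil)$ equal pieces and request their endpoints. There are at most $(2\lambda+33)r$ pieces. On each, $h$ is within $\varepsilon$ of its chord. So the linear interpolant $g$ of the replies is within $2\varepsilon$ of $h$. In either case, pad with requests at $0$ to make their number a fixed $n$. ∎

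For $h\in M$, define the gap $\Delta_h(\xi)=F(\xi)-\langle h,\xi\rangle\ge0$. Adding to $\xi$ a positive measure $\zeta$ of mass at most $s$ increases both terms by amounts in $[0,s]$. Hence
$$|\Delta_h(\xi+\zeta)-\Delta_h(\xi)|\le s. \tag{B.6}$$

**Step 1: the procedure.** Let $n$ be as in Lemma B.2 and $\gamma=\varepsilon/(10n)$. We work in stages, each with a base measure $\xi$ and a step $s$. Initially $\xi=\nu/2$ and $s=\varepsilon/8$.

In each stage we run the procedure of Lemma B.2 afresh, with $\xi_0=\xi$. When it requests $p_i$, put $\xi_i=\xi_{i-1}+\frac sn\delta_{p_i}$ and
$$Y_i=\frac{F(\xi+s\delta_{p_i})-F(\xi)}s,\qquad Y_i'=\frac{F(\xi_i)-F(\xi_{i-1})}{s/n}.$$
Obtain estimates $y_i,y_i'$ of these numbers to within $\gamma$, as described in Step 4. If $y_i-y_i'\le3\gamma$, pass $y_i$ to the procedure. Otherwise abort the stage, and start a new one with
$$\xi^+=\xi+s\delta_{p_i},\qquad s^+=\gamma s/2 .$$
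The steps of all stages sum to at most $\varepsilon/4$, so every measure used has mass at most $1$.

**Step 2: at most $K-1$ stages abort.** Call $h\in M$ *active* in a stage if $\Delta_h(\xi)\le2s$. A maximizer at $\xi$ is always active. By (B.6), an inactive $h$ has $\Delta_h(\xi^+)>s>2s^+$, so it stays inactive.

Suppose a stage aborts at $p_i$, so that $Y_i-Y_i'>\gamma$. Let $f\in M$ attain $F(\xi_{i-1})$. By (B.6), $\Delta_f(\xi)\le s$, so $f$ is active. From $F(\xi_i)\ge\langle f,\xi_i\rangle$ we get $f(p_i)\le Y_i'$. Therefore
$$\Delta_f(\xi^+)=\Delta_f(\xi)+s\big(Y_i-f(p_i)\big)>\gamma s=2s^+ ,$$
and $f$ becomes inactive. The active set is nonempty and shrinks strictly at each abort, which proves the claim.

**Step 3: a completed stage succeeds.** In such a stage, $Y_i'\ge Y_i-5\gamma$ for all $i$. Let $h\in M$ attain $F(\xi_n)$, and put $\omega=\Delta_h(\xi)/s\ge0$. Telescoping gives
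$$\sum_{i=1}^n\big(h(p_i)-\omega\big)=\frac{F(\xi_n)-F(\xi)}{s/n}=\sum_{i=1}^nY_i'\ge\sum_{i=1}^nY_i-\frac\varepsilon2 .$$
Also $h(p_i)-\omega\le Y_i$ for each $i$, because $F(\xi+s\delta_{p_i})\ge\langle h,\xi+s\delta_{p_i}\rangle$. Hence
$$0\le Y_i-h(p_i)+\omega\le\varepsilon/2,\qquad 1\le i\le n .$$

At $p_1=0$ we have $Y_1=h(0)=0$, so $\omega\le\varepsilon/2$. It follows that $|y_i-h(p_i)|\le\varepsilon/2+\gamma\le\varepsilon$ for all $i$. Lemma B.2 gives $\|g-h\|_\infty\le2\varepsilon$.

Finally, $\Delta_h(\xi_n)=0$, and $\xi_n-\nu/2$ is a positive measure of mass at most $\varepsilon/4$. By (B.6) and homogeneity, $\Delta_h(\nu)\le\varepsilon/2$.

**Step 4: the number of questions.** In a given stage put $\eta=\gamma s/(4n)$. Since $s\ge(\varepsilon/8)(\gamma/2)^{K-1}$, we have $\ln(1/\eta)\le AK\ln(1/\varepsilon)$.

The base $\xi$ has at most $2K$ atoms. Every level of a measure used in the stage has the form $z+ls/n$, where $z$ is a level of $\xi$ and $l\in\{0,\dots,n\}$. We find states for these at most $(2K+1)(n+1)$ numbers by Proposition 6.3(a), at accuracy $\eta$. Proposition 6.3(b) then gives each of the at most $2n+1$ required values of $F$ to within $2\eta$. This determines $Y_i$ and $Y_i'$ to within $\gamma$.

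Over at most $K$ stages, the number of questions is at most
$$AK^5\varepsilon^{-1/2}\ln^4(1/\varepsilon)\le AK^5/\varepsilon .\qquad∎$$

### B.8 Proof of Proposition 6.5

Partition $[0,1]$ into $m=\lceil1/(j\varepsilon)\rceil$ cells of equal length. Then $j\le m\le2/(j\varepsilon)$.

Consider the vectors $(k_I)$ of nonnegative integers, indexed by the cells, with sum at most $2j$ and at most $j$ nonzero entries. For each such vector, cut every cell $I$ with $k_I>0$ into $k_I$ equal pieces, and let $S$ be the set of endpoints of the pieces. Then $|S|\le3j$. Let $\mathcal S_j$ be the family of nonempty sets obtained in this way. Its size is at most
$$\binom mj\binom{3j}j\le\Big(\frac{8em}j\Big)^j\le\Big(\frac{16e}{j^2\varepsilon}\Big)^j .$$

Given $\nu$, the vector $k_I=\lceil j\,\nu(I)\rceil$ is of this kind. Every piece $P$ of a cell $I$ then has length $|P|$ satisfying
$$\nu(P)\,|P|\le\frac{\nu(I)}{mk_I}\le\frac1{mj}\le\varepsilon .$$
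Obtain $\nu'$ by splitting each atom of $\nu$ between the endpoints of its piece, preserving the mean. For $h\in\mathcal H$, let $o_P$ be the oscillation of $h'$ in the interior of $P$. Since $h'$ is monotone with values in $[0,\lambda]$, we have $\sum_Po_P\le\lambda$. Hence
$$0\le\langle h,\nu-\nu'\rangle\le\sum_P\nu(P)\,|P|\,o_P\le\lambda\varepsilon .\qquad∎$$
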